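# Local Minima of Discriminative Entropy Clustering Recover the Classes of the Augmentation Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep clustering networks are commonly trained with a non-convex loss that combines decisiveness, fairness and self-augmentation. Existing recovery guarantees for such losses concern global minimizers. We give guarantees for all local minima, assuming a small label-smoothing term and a model that can vary its logits freely. First, on every augmentation graph, every local minimum is a soft expander decomposition. With suitable weights, its $K$ clusters agree with the true classes up to an error of order $(\sqrt{\delta/g_{r+1}}+(r/K)^{1/4})\ln K$. Here $\delta$ is the probability that augmentation changes the class and $g_{r+1}$ is the $(r+1)$-st Laplacian eigenvalue. Nothing is assumed about the number, sizes or shapes of the classes. Second, for $K$ balanced classes, every local minimum matches clusters to classes one-to-one with small error once the standard spectral gap ratio is polylogarithmic in $K$. Gradient descent reaches such a solution from almost every initialization. Without the smoothing term, bad local minima exist for every $K$ and arbitrarily strong fairness.

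## 1 Introduction

Bridle et al. [1] proposed to cluster data by maximizing the mutual information between the input and the output of a softmax model. The criterion asks for *decisive* predictions at individual points and for *fair* use of the clusters over the dataset. With a regularizer added [3], it underlies many deep clustering methods [2], [4], [6].

Zhang and Boykov [2] explained what this criterion prefers in the linear case: the global minimizers of regularized decisiveness tend to max-margin clusterings. They also pointed out two difficulties. A flexible network can make any balanced partition decisive, so a *self-augmentation* term is needed to tie the clusters to the data. The loss is also non-convex, and their two-dimensional example already has a local minimum with the wrong clusters.

This leaves a basic question about the method used in practice. Training can only be expected to find a local minimum, so why should the result be related to the true classes? We show that decisiveness, fairness and self-augmentation, together with slight label smoothing, exclude inaccurate local minima.

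Sections 1.1 and 1.2 define the problem, Section 1.3 reviews earlier guarantees, and Section 1.4 summarizes the results.

### 1.1 Entropy clustering with self-augmentation

Let $\mathcal X$ be a set of $N$ inputs. An *augmentation graph* is a symmetric distribution of pairs $(X,X')\in\mathcal X^2$ with positive marginal $\mu$. A pair can be two views of one image [9] or two nearest neighbors [6]. Put
$$\mathcal E(f):=\tfrac12\,\mathbb E\,(f_X-f_{X'})^2 .$$
The eigenvalues $0=g_1\le g_2\le\dots\le g_N$ of this form on $L^2(\mu)$ are those of the normalized graph Laplacian. We set $g_{N+1}=\infty$.

A model assigns logits $z_x\in\mathbb R^K$, $K\ge2$, and predictions $\sigma_x=\operatorname{softmax}(z_x)$ to each input. Write $\bar\sigma=\mathbb E\sigma_X$, and let $u$ be the uniform distribution on the $K$ clusters. We study the loss
$$L\;:=\;\mathbb E\,H(\sigma_X)\;+\;\lambda F(\bar\sigma)\;+\;\beta A(\sigma)\;+\;\gamma\,\mathbb E\,KL(u\|\sigma_X),\qquad A(\sigma):=\mathbb E\,KL(\sigma_X\|\sigma_{X'}),\tag{1}$$
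with positive weights.

The first term is Shannon decisiveness. The fairness $F$ is either the standard $KL(\bar\sigma\|u)$ or the *strong fairness* $KL(u\|\bar\sigma)$ of [2], and all results hold for both. Since the pairs are symmetric, $A$ is a constant multiple of the symmetric self-augmentation loss in [2]. The last term is label smoothing [7]. It keeps the logits finite, as the classifier norm does in [2].

Let $C$ be a cluster drawn from $\sigma_X$. For a ground-truth labeling $y$ of $\mathcal X$ with any number of classes, define
$$\operatorname{err}(\sigma,y):=\min_{\pi}\ \mathbb P\big(\pi(C)\ne y_X\big),\qquad \delta:=\mathbb P(y_X\ne y_{X'}),$$
where $\pi$ ranges over all maps from clusters to classes. This is the many-to-one error used to evaluate *overclustering* [5]. Section 3 also treats one-to-one matching.

### 1.2 Model complexity and stable solutions

Throughout the paper we assume
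$$0<\gamma\le\tfrac18,\qquad \lambda\ge12\ell,\qquad\text{where}\quad \ell:=2\ln\frac{6K}{\gamma},\quad \theta:=\frac{\gamma}{6\ell},\quad \xi:=\frac{\gamma\theta}{K}.\tag{2}$$
Note that $\ell>9$. The notation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$.

**Definition 1.** Logits $z$, and their predictions $\sigma$, are *stable* if
$$\Big|\frac{\partial L}{\partial z_x^k}\Big|\le\xi\mu(x)\ \ \text{ for all }x,k,\qquad \nabla_z^2L[h,h]\ge-\xi\,\mathbb E\|h_X\|^2\ \ \text{ for all }h.$$

Every local minimum over the logits is stable. The tolerance $\xi$ also admits points that an algorithm reaches in finite time.

The definition applies to overparameterized networks. Suppose that the logits are twice continuously differentiable in the weights and that their Jacobian $J$ is surjective. This holds, for example, for a trainable linear head over linearly independent features. If the gradient $J^\top\nabla_zL$ in the weights vanishes, then $\nabla_zL=0$, and the Hessian in the weights is $J^\top\nabla_z^2L\,J$. Thus a local minimum over the weights at which $J$ is surjective is stable. We do not analyze models of limited capacity.

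### 1.3 Earlier guarantees

Wei et al. [8] proved that a global minimizer of a constrained consistency objective recovers classes that expand internally and are separated from each other. HaoChen et al. [9] introduced the augmentation graph. They showed that a global minimizer of a spectral contrastive loss admits an accurate linear probe, with no need for each class to be connected. Their loss is a matrix factorization objective, and it produces an embedding rather than clusters. Both papers also prove generalization bounds, which we do not consider.

Spectral clustering is understood through the ratio $\Upsilon=g_{m+1}/\rho$, where $\rho$ bounds the conductances of $m$ classes. Peng et al. [10] proved recovery for $\Upsilon\gtrsim m^3$. Macgregor and Sun [11] obtained error $O(1/\Upsilon)$ for nearly balanced classes once $\Upsilon$ exceeds a constant. These results need an approximately global solution of a K-means problem in the embedding.

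Local minima are a real obstacle for the generative methods. Both K-means and Gaussian mixture likelihood have bad local optima on well-separated data [13], [14], and balance constraints have been studied as a remedy [15]. Benign landscapes are known for low-rank relaxations of two-community problems [16], [17] and for a rounding step of spectral clustering [18]. For a nonnegative factorization of K-means, such a landscape is an explicit assumption in [19]. We know of no earlier recovery guarantee for all local minima of an entropy clustering loss on a general graph.

### 1.4 Summary of our contributions

Section 2 describes the stable solutions on an arbitrary graph. Their predictions change little along edges, and their clusters have no sparse cuts on average (Theorem 1). This is a soft version of the expander decomposition of Kannan et al. [12]. It follows that the clusters respect every labeling that a random walk of about $\beta$ steps rarely changes (Theorem 2). These bounds need no gap between consecutive eigenvalues and do not depend on $N$.

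Section 3 assumes a large ratio $\Upsilon$. With overclustering, the error becomes $1/\Upsilon+m/K$ up to logarithms. For balanced classes, no overclustering is needed (Theorem 3).

Section 4 shows that descent methods find stable solutions without an informed initialization (Theorem 4).

All guarantees concern clustering accuracy. We do not claim that every local minimum has the globally minimal loss.

## 2 Entropy clustering on arbitrary graphs

### 2.1 Overview

Suppose that a cluster straddles a sparse cut. We can increase its probability on one side and decrease it on the other. Concavity of entropy gives a second-order gain, while self-augmentation charges only for the few edges in the cut. Averaging over random variations of this kind is a familiar tool in landscape analysis [16], [17].

The difficulty is that predictions must sum to one. The compensating change in the other clusters is charged on *all* edges, with the large weight $\beta$. We control this charge through the ratios $\sigma^k/\sigma^i$. The first-order conditions bound their variation along edges, and this is exactly the quantity that the compensation contributes to the Hessian.

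This step was suggested by the theory of harmonic maps with range inside a hemisphere [20]. Label smoothing confines $\sqrt{\sigma_x}$ to such a range. No result from that theory is used.

### 2.2 Terminology and variations of the loss

Inside an expectation, unprimed quantities are evaluated at $X$ and primed ones at $X'$. The vector $\mathbf e_k$ is the $k$-th one-hot distribution.

A *variation* is a field $v_x\in\mathbb R^K$ with $\sum_kv_x^k=0$. Its relative form is $\eta^k:=v^k/\sigma^k$, and its mean is $\bar v$. We write $dL[v]$ and $d^2L[v]$ for the derivatives of $L(\sigma+tv)$ at $t=0$. Differentiation and the symmetry of the pairs give
$$dL[v]=\mathbb E\langle v,G\rangle+\beta\,dA[v],\qquad G^k:=-\ln\sigma^k+\nu_k-\frac{\gamma}{K\sigma^k},\qquad\nu_k:=\lambda\,\partial_kF(\bar\sigma),\tag{3}$$
$$dA[v]=\mathbb E\sum_kv^k\Big(\ln\frac{\sigma^k}{\sigma'^k}+1-\frac{\sigma'^k}{\sigma^k}\Big),\tag{4}$$
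$$d^2L[v]=-\mathbb E\sum_k\sigma^k(\eta^k)^2+\lambda\nabla^2F[\bar v,\bar v]+\beta\,\mathbb E\sum_k\sigma^k(\eta^k-\eta'^k)^2+\frac\gamma K\mathbb E\|\eta\|^2.\tag{5}$$

The logits $z+\ln(1+t\eta)$ produce exactly $\sigma+tv$. This curve has velocity $\eta$ and acceleration $-\eta^2$ at $t=0$. Hence stability implies
$$|dL[v]|\le\xi\,\mathbb E\|\eta\|_1,\qquad d^2L[v]\ge-2\xi\,\mathbb E\|\eta\|^2.\tag{6}$$

Finally, let $R^{ki}_x:=\sigma_x^k/\sigma_x^i$.

### 2.3 Consequences of the first-order condition

**Property 1 (transfers between two clusters).** *Fix $k\ne i$ and $p\in\{1,2\}$. Put $R=R^{ki}$ and $v=\sigma^iR^p(\mathbf e_k-\mathbf e_i)$. For any positive predictions,*
$$dA[v]\ge0\quad\text{if }p=1,\qquad\qquad dA[v]\ge\mathbb E\,\sigma^i(R-R')^2\quad\text{if }p=2.$$

*Proof.* Let $t=R/R'$. The integrand of (4) equals $R^p[\sigma^i\ln t+\sigma'^i(1-1/t)]$. Averaging it with its copy under the exchange of $X$ and $X'$ gives
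$$dA[v]=\tfrac12\,\mathbb E\,R'^p\Big(\sigma^i\big[t^p\ln t-(t-1)\big]+\sigma'^i\big[t^{p-1}(t-1)-\ln t\big]\Big).$$
Since $1-1/t\le\ln t\le t-1$, both brackets are at least $(t^{p-1}-1)(t-1)$. This is zero for $p=1$. For $p=2$ we get the lower bound $\frac12\mathbb E(\sigma^i+\sigma'^i)(R-R')^2=\mathbb E\,\sigma^i(R-R')^2$. ∎

**Lemma 1 (positivity and balance).** *A stable $\sigma$ satisfies, for all $x,k,i$,*
$$\sigma_x^k\ge\max\{e^{-\ell},\theta/K\},\qquad |K\bar\sigma^k-1|\le\frac{4\ell}\lambda\le\frac13,\qquad |G_x^k-G_x^i|\le8\ell+2\gamma .$$

*Proof.* Write $\min_{x,k}\sigma_x^k=e^{-t}$, so that $t\ge\ln2$.

Let $k$ be a cluster of largest mass. Then $\bar\sigma^k\ge1/K$, and $\nu_k$ is the largest of the $\nu_i$ for either choice of $F$. For $i\ne k$, apply (3), (6) and Property 1 to $v=\sigma^k(\mathbf e_k-\mathbf e_i)$:
$$\bar\sigma^k(\nu_k-\nu_i-t)-\frac\gamma K+\frac\gamma K\mathbb ER^{ki}\ \le\ dL[v]\ \le\ \xi\,(1+\mathbb ER^{ki}).$$
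As $\xi\le\gamma/K$, it follows that
$$\max_i\nu_i-\min_i\nu_i\le t+2\gamma.\tag{7}$$

Now choose $x,k$ with $\sigma_x^k=e^{-t}$. Let $v$ equal $\mathbf e_k-\sigma_x$ at $x$ and zero elsewhere. Then $\partial L/\partial z_x^k=e^{-t}dL[v]$. On the event $X=x$, the integrand of (4) is
$$\ln\frac{\sigma^k}{\sigma'^k}+1-\frac{\sigma'^k}{\sigma^k}-KL(\sigma\|\sigma').$$
It is nonpositive because $\sigma'^k\ge\sigma^k$. By (7), we also have $\langle v_x,G_x\rangle\le2t+3\gamma-\gamma e^t/K$. Definition 1 therefore gives
$$(\gamma/K-\xi)\,e^t\le2t+3\gamma\le3t .$$
Since $\xi\le\gamma/(2K)$, we obtain $e^t\le6Kt/\gamma$. Using $t\le e^{t/2}$ gives $t\le\ell$, and then $e^{-t}\ge\theta/K$.

The numbers $K\bar\sigma^k$ have average one. By (7), the quantity $|\ln(K\bar\sigma^k)|$ for standard fairness, or $|1/(K\bar\sigma^k)-1|$ for strong fairness, is at most $2\ell/\lambda\le1/6$. This proves the second claim.

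The three terms of $G^k_x$ vary over $k$ by at most $\ell$, $\ell+2\gamma$ and $\gamma/\theta=6\ell$. This proves the third. ∎

Lemma 1 implies $\xi\le\gamma\sigma_x^k$ and $\nabla^2F[\bar v,\bar v]\le3K\|\bar v\|^2$. Thus (5) and (6) give, for every variation of a stable solution,
$$|dL[v]|\le\gamma\,\mathbb E\|v\|_1,\tag{8}$$
$$\tfrac34\,\mathbb E\sum_k\sigma^k(\eta^k)^2\ \le\ 3\lambda K\|\bar v\|^2+\beta\,\mathbb E\sum_k\sigma^k(\eta^k-\eta'^k)^2+\frac\gamma K\mathbb E\|\eta\|^2.\tag{9}$$

We next estimate the ratios. For a $K\times K$ matrix, let $\|R\|_*^2:=K^{-3}\sum_{k,i}(R^{ki})^2$. Define
$$T_x:=\|R_x\|_*^2,\qquad Q_x:=\frac1{K^2}\sum_{k,i}\sigma_x^i(R_x^{ki})^2,\qquad D_{xx'}:=\frac1{K^2}\sum_{k,i}\sigma_x^i(R_x^{ki}-R_{x'}^{ki})^2,$$
and let $\bar T$ and $\bar D$ be the expectations of $T_X$ and $D_{XX'}$. For stable $\sigma$,
$$Q_x\le T_x,\qquad \|R_x-R_{x'}\|_*^2\le D_{xx'}/\theta.\tag{10}$$
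For the first inequality, note that $Q_x/\|\sigma_x\|^2$ is the average over $i$ of $1/(K\sigma^i_x)$, which is at least one. The ratio $T_x/\|\sigma_x\|^2$ is the average of the squares of the same numbers. The second inequality follows from $\sigma^i_x\ge\theta/K$.

**Lemma 2 (ratio estimates).** *If $\sigma$ is stable and $\beta g_{r+1}\ge54\ell^2/\gamma$, then*
$$\beta\bar D\le9\ell\,\bar T,\qquad\qquad\bar T\le\frac{4r}{K\theta^2}.$$

*Proof.* Take $v=K^{-2}\sum_{k\ne i}\sigma^i(R^{ki})^2(\mathbf e_k-\mathbf e_i)$. Property 1 gives $dA[v]\ge\bar D$. We also have $\|v\|_1\le2Q$ and, by Lemma 1, $|\langle v,G\rangle|\le(8\ell+2\gamma)Q$. Hence (3), (8) and (10) give
$$\beta\bar D\le(8\ell+4\gamma)\,\mathbb EQ\le9\ell\bar T.$$

Let $\phi_1,\dots,\phi_r$ be orthonormal eigenfunctions for $g_1,\dots,g_r$. Every function $f$ satisfies
$$\mathbb Ef^2\le\sum_{n\le r}(\mathbb E\,\phi_nf)^2+\mathcal E(f)/g_{r+1}.$$
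We apply this to all the functions $R^{ki}$. For fixed $i$ and $n$, Cauchy–Schwarz and Lemma 1 give
$$\sum_k(\mathbb E\,\phi_nR^{ki})^2\le\sum_k\bar\sigma^k\,\mathbb E\frac{\sigma^k\phi_n^2}{(\sigma^i)^2}\le\frac2K\cdot\frac{K^2}{\theta^2}.$$
Sum over $i$ and $n$, divide by $K^3$, and use (10):
$$\bar T\le\frac{2r}{K\theta^2}+\frac{\bar D}{2\theta g_{r+1}}\le\frac{2r}{K\theta^2}+\frac{9\ell}{2\theta\beta g_{r+1}}\,\bar T.$$
The last coefficient is at most $1/2$, because $9\ell/\theta=54\ell^2/\gamma$. ∎

### 2.4 Relation to expander decomposition

**Theorem 1 (stable solutions are soft expander decompositions).** *Consider any augmentation graph and any $r\le N$ with $\beta g_{r+1}\ge54\ell^2/\gamma$. Every stable $\sigma$ satisfies*
$$A(\sigma)\le2\ell/\beta,$$
*and, for every function $f:\mathcal X\to[-1,1]$,*
$$\mathbb E\operatorname{Var}(f_X\mid C)\ \lesssim\ \beta\,\mathcal E(f)+\gamma+\frac{\ell^4r}{\gamma^3K}.\tag{11}$$

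Inequality (11) is a Poincaré inequality inside the clusters, averaged over the clusters and with a small additive slack.

*Proof.* For the first claim take $v=\bar\sigma-\sigma$. The fairness term does not change. The smoothing term has nonpositive derivative, by convexity and Jensen's inequality. Convexity of $A$ gives $dA[v]\le-A(\sigma)$. The derivative of the entropy term is $\mathbb E\sum_k(\sigma^k-\bar\sigma^k)\ln\sigma^k\le\ell$. Thus (8) gives $\beta A\le\ell+2\gamma$.

For (11) we use a random variation in (9).

**The variation.** Let $\chi_x:=\max\{0,1-\sqrt{T_x}\}$. Choose $b_k\in[-1,1]$ so that $\mathbb E\,\sigma^k\chi(f-b_k)=0$. Let $s_1,\dots,s_K$ be independent uniform signs, with expectation $\mathbb E_s$. Define
$$h^k:=s_k\chi\,(f-b_k),\qquad q^i:=\frac1K\sum_kR^{ki}h^k,\qquad\eta:=h-q.$$
Then $v^i=\sigma^i\eta^i=\sigma^ih^i-\langle\sigma,h\rangle/K$. These entries sum to zero at each point, and $\bar v=0$ by the choice of $b_k$. So the fairness term in (9) vanishes.

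Independence of the signs and $|h^k|\le2$ give
$$\mathbb E_s\sum_i\sigma^i(q^i)^2\le4Q\le4T,\qquad\mathbb E_s\frac1K\|q\|^2\le4T.\tag{12}$$

**The entropy gain.** Since $(1-\chi)^2\le T$, we have
$$(f-b_k)^2\le2(h^k)^2+8T\le4(\eta^k)^2+4(q^k)^2+8T.$$
Together with (12), this gives
$$\mathbb E\operatorname{Var}(f_X\mid C)\le\mathbb E\sum_k\sigma^k(f-b_k)^2\le4\,\mathbb E_s\mathbb E\sum_k\sigma^k(\eta^k)^2+24\bar T.\tag{13}$$

**The smoothing cost.** By (12),
$$\frac\gamma K\,\mathbb E_s\mathbb E\|\eta\|^2\le8\gamma(1+\bar T).\tag{14}$$

**The self-augmentation cost.** Fix a pair $x,x'$ and put $\Delta=\|R-R'\|_*$. Then $|\chi-\chi'|\le|\sqrt T-\sqrt{T'}|\le\Delta$. We also have
$$\chi^2T\le1,\qquad(\chi-\chi')^2T\le\Delta^2.$$
The first bound holds because $\chi=0$ when $T\ge1$. The second is clear if $T\le1$ or if $T,T'\ge1$. In the remaining case $T'<1<T$, it follows from $(1-\sqrt{T'})\sqrt T\le\sqrt T-\sqrt{T'}$.

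For every $k$,
$$|h^k-h'^k|\le\omega:=\chi|f-f'|+2|\chi-\chi'|.$$
The preceding bounds and $Q\le T$ give
$$\omega^2(1+Q)\le4(f-f')^2+16\Delta^2.$$
Write $R^{ki}h^k-R'^{ki}h'^k=R^{ki}(h^k-h'^k)+(R^{ki}-R'^{ki})h'^k$. Independence of the signs yields
$$\mathbb E_s\sum_i\sigma^i(q^i-q'^i)^2\le2\omega^2Q+8D_{xx'}.$$
Consequently
$$\mathbb E_s\sum_i\sigma^i(\eta^i-\eta'^i)^2\le4\omega^2(1+Q)+16D_{xx'}\le16(f-f')^2+64\Delta^2+16D_{xx'}.$$
By (10), the average of the right side over pairs is at most $32\,\mathcal E(f)+80\bar D/\theta$.

**Conclusion.** Average (9) over the signs and substitute this bound, (13) and (14). By Lemma 2,
$$\mathbb E\operatorname{Var}(f_X\mid C)\ \lesssim\ \beta\mathcal E(f)+\gamma+\bar T+\frac{\beta\bar D}\theta\ \lesssim\ \beta\mathcal E(f)+\gamma+\frac{\ell r}{K\theta^3}.$$
Since $\theta=\gamma/(6\ell)$, this is (11). ∎

### 2.5 Recovery of the true classes

Let $X_0,X_1,\dots$ be the stationary random walk whose steps are distributed as $(X,X')$. Let $n$ be an independent geometric variable on $\{0,1,\dots\}$ with mean $\beta$. Define
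$$\delta_\beta:=\mathbb P(y_{X_0}\ne y_{X_n}).$$
A union bound gives $\delta_\beta\le\beta\delta$. The quantity $\delta_\beta$ can be much smaller than this. For example, corrupting the labels on a set of mass $\varepsilon$ increases it by at most $2\varepsilon$.

**Theorem 2 (recovery on arbitrary graphs).** *If $\beta g_{r+1}\ge54\ell^2/\gamma$, then every stable $\sigma$ satisfies, simultaneously for all labelings $y$,*
$$\operatorname{err}(\sigma,y)\ \lesssim\ \delta_\beta+\gamma+\frac{\ell^4r}{\gamma^3K}.\tag{15}$$
*In particular, fix $y$ and $r<N$ with $g_{r+1}>0$, and put*
$$\varepsilon:=\sqrt{\delta/g_{r+1}}+(r/K)^{1/4}.$$
*For $\gamma=\min\{\varepsilon\ln K,\frac18\}$, $\beta=54\ell^2/(\gamma g_{r+1})$ and any $\lambda\ge12\ell$, every stable solution has*
$$\operatorname{err}(\sigma,y)\lesssim\varepsilon\ln K.$$

*Proof.* Give each class an independent uniform sign, and let $\psi_x$ be the sign of the class of $x$. Write $p_{j|k}=\mathbb P(y_X=j\mid C=k)$. The average of $\mathbb E\operatorname{Var}(\psi_X\mid C)$ over the signs is
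$$\sum_k\bar\sigma^k\Big(1-\sum_jp_{j|k}^2\Big)\ \ge\ \sum_k\bar\sigma^k\big(1-\max_jp_{j|k}\big)=\operatorname{err}(\sigma,y).$$

Let $\mathcal L$ be the identity minus the transition operator of the walk, so that $\mathcal E(f)=\mathbb E\,f\mathcal Lf$. Put $f=(I+\beta\mathcal L)^{-1}\psi$. The geometric series gives $f_x=\mathbb E[\psi_{X_n}\mid X_0=x]$, so $|f|\le1$. Since $\beta\mathcal Lf=\psi-f$,
$$\mathbb E(\psi-f)^2+\beta\mathcal E(f)=\mathbb E\,\psi(\psi-f)=2\,\mathbb P(\psi_{X_0}\ne\psi_{X_n}).$$
The average of the right side over the signs is $\delta_\beta$. Also,
$$\mathbb E\operatorname{Var}(\psi_X\mid C)\le2\,\mathbb E\operatorname{Var}(f_X\mid C)+2\,\mathbb E(\psi-f)^2.$$
Applying (11) to $f$ and averaging over the signs proves (15).

The last claim is trivial if $\varepsilon\ln K>1/8$. Otherwise $\gamma\ge K^{-1/4}\ln2$, so $\ell\lesssim\ln K$. Using $\delta_\beta\le\beta\delta$, each term of (15) is $\lesssim\varepsilon\ln K$. ∎

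### 2.6 Discussion: the role of the regularizers

Two small examples show why the hypotheses take this form.

**Property 2 (bad local minima without smoothing).** *Let $\gamma=0$, $K\ge2$ and $\lambda>1$. There is a graph with $\delta=0$ on which $L$, as a function of predictions in the closed simplex, has a local minimum with error $1/3$ for every $\beta$.*

*Proof.* Take three points of equal mass, each its own class, and let $X'=X$. Set $\sigma_1=\sigma_2=\mathbf e_1$, and let $\sigma_3$ be uniform on clusters $2,\dots,K$. The error is $1/3$.

For nearby predictions, let $t_j$ be the mass that point $j$ puts outside its original support. Let $p$ be $\sigma_3$ conditioned on clusters $2,\dots,K$. Since $F$ is smooth near $\bar\sigma$,
$$L\ \ge\ \tfrac13\sum_jt_j\ln\frac1{t_j}-O_{K,\lambda}\Big(\sum_jt_j\Big)+\tfrac13H(p)+\lambda F\big(\tfrac23,\tfrac p3\big).$$
The first two terms have a nonnegative sum for small $t_j$. The rest is symmetric in $p$, so it is stationary at the uniform $p$. Its Hessian there is the identity times $(\lambda-1)(K-1)/3$ for standard fairness, or times $\lambda(K-1)^2/K-(K-1)/3$ for strong fairness. Both factors are positive. ∎

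Thus neither extra clusters nor stronger fairness can replace the smoothing term.

The weight $\beta$ also cannot be arbitrarily large. Take two points of equal mass in different classes, so that $g_2=2\delta$. Uniform predictions are stationary, and (5) becomes
$$\frac1K\sum_k\Big[-(1-\gamma)\,\mathbb E(\eta^k)^2+\lambda(\mathbb E\eta^k)^2+4\beta\delta\operatorname{Var}\eta^k\Big].$$
For $\beta\delta\ge1/4$ this form is positive definite. Uniform predictions are then a local minimum with error $1/2$.

## 3 Entropy clustering on well-clustered graphs

Theorem 2 needs more clusters than classes. We now assume a spectral gap, which improves the rate and, for balanced classes, removes this need.

Let the classes $S_1,\dots,S_m$ have masses $w_j>0$. In this section we assume
$$\mathbb P(X'\notin S_j\mid X\in S_j)\le\rho\ \text{ for all }j,\qquad\beta g_{m+1}\ge16\ell,\qquad\kappa:=\beta\rho+\gamma\le1.\tag{16}$$
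These conditions imply $\rho\le g_{m+1}/4$.

### 3.1 Reduction to the confusion matrix

Let $\tau_x:=\mathbb E[\sigma_X\mid y_X=y_x]$ be the mean prediction on the class of $x$. Put $V:=\mathbb E\|\sqrt\sigma-\sqrt\tau\|^2$, with square roots taken entrywise. By Cauchy–Schwarz, $\mathbb E\|\sigma-\tau\|_1^2\le4V$.

**Lemma 3 (predictions are nearly constant on classes).** *A stable $\sigma$ satisfies $V\lesssim\kappa$ and $\beta A(\sigma)\lesssim\ell\kappa$.*

*Proof.* Write $g=g_{m+1}$. We start with a form of the structure theorem of [10], [11].

A class-constant function $\phi$ satisfies
$$\mathcal E(\phi)\le2\,\mathbb E\big[\phi_X^2\,\mathbf 1\{y_X\ne y_{X'}\}\big]\le2\rho\,\mathbb E\phi^2.$$
Let $f_\perp\ne0$ be orthogonal to all such functions, with Rayleigh quotient $t$. Together they span a space of dimension $m+1$. By the triangle and Cauchy–Schwarz inequalities, all Rayleigh quotients on this space are at most $t+2\rho$. The min-max principle gives $t\ge g-2\rho\ge g/2$.

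For arbitrary $f$, we apply this to $f_\perp=f-\mathbb E[f\mid y]$:
$$\tfrac g2\,\mathbb E\operatorname{Var}(f\mid y)\le\mathcal E(f_\perp)\le2\mathcal E(f)+4\rho\,\mathbb Ef^2.$$
Sum over $f=\sqrt{\sigma^k}$. Since $KL(\sigma\|\sigma')\ge\|\sqrt\sigma-\sqrt{\sigma'}\|^2$, we have $\sum_k\mathcal E(\sqrt{\sigma^k})\le A/2$. Any nonnegative random variable $U$ satisfies $\mathbb E(U-\sqrt{\mathbb EU^2})^2\le2\operatorname{Var}U$. Using this on each class gives
$$V\le\frac{4(A+4\rho)}g\le\frac{\beta(A+4\rho)}{4\ell}.\tag{17}$$

Now take the variation $v=\tau-\sigma$. As in Theorem 1, fairness is unchanged and the smoothing term has nonpositive derivative. Convexity and $\tau^k\ge e^{-\ell}$ give
$$dA[v]\le A(\tau)-A(\sigma)\le\rho\ell-A(\sigma).$$
Because $\mathbb E[\sigma-\tau\mid y]=0$, the derivative of the entropy term is
$$\mathbb E\sum_k(\sigma^k-\tau^k)\ln\frac{\sigma^k}{\tau^k}\le(4+\ell)V.$$
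Here we used $(a-b)\ln(a/b)=t\coth(t/4)(\sqrt a-\sqrt b)^2$ for $t=|\ln(a/b)|$, and $t\coth(t/4)\le4+t$.

By (8) and (17),
$$\beta A\le\beta\rho\ell+(4+\ell)V+2\gamma\sqrt V\le\beta\rho\ell+2\ell V+\gamma^2\le\beta\rho(\ell+2)+\tfrac12\beta A+\gamma^2.$$
Thus $\beta A\lesssim\ell\kappa$, and (17) gives $V\lesssim\kappa$. ∎

Let $M_{jk}:=\mathbb P(y_X=j,\,C=k)$ be the confusion matrix. For an $m\times K$ matrix $W$, write $W_{j\cdot}$ and $W_{\cdot k}$ for its row and column sums.

**Lemma 4 (stability of the confusion matrix).** *If $\sigma$ is stable and $|W_{jk}|\le M_{jk}$ for all $j,k$, then*
$$\sum_{j,k}\frac{W_{jk}^2}{M_{jk}}\ \lesssim\ \lambda\Big(\kappa+\sum_j\frac{W_{j\cdot}^2}{w_j}+K\sum_kW_{\cdot k}^2\Big).$$

*Proof.* For $x\in S_j$ put $h_x^k=W_{jk}/M_{jk}$, $a_x=\langle\sigma_x,h_x\rangle$ and $\eta_x^k=h_x^k-a_x$. This defines a variation with $|\eta^k|\le2$. Write $Z=\sum_jW_{j\cdot}^2/w_j$. We estimate the terms of (9).

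The mean of $h_x^k$ under $\tau_x$ is $W_{j\cdot}/w_j$. Its variance is at most $\sum_k\tau_x^k(\eta_x^k)^2$. Since $\tau^k\le2\sigma^k+2(\sqrt{\sigma^k}-\sqrt{\tau^k})^2$, averaging over $x$ gives
$$\sum_{j,k}\frac{W_{jk}^2}{M_{jk}}-Z\le2\,\mathbb E\sum_k\sigma^k(\eta^k)^2+8V.$$

For fairness, $\bar v^k=W_{\cdot k}-\mathbb E\,\sigma^ka$. By Cauchy–Schwarz and Lemma 1,
$$K\sum_k(\mathbb E\,\sigma^ka)^2\le2\,\mathbb Ea^2=2Z+2\,\mathbb E\langle\sigma-\tau,h\rangle^2\le2Z+8V.$$

For a pair within one class, $|\eta^k-\eta'^k|\le\|\sigma-\sigma'\|_1$. For any other pair, $|\eta^k-\eta'^k|\le4$. By Pinsker's inequality, the self-augmentation term is at most $2\beta A+16\beta\rho$.

The smoothing term is at most $4\gamma$. Substituting into (9), and using Lemma 3 and $\lambda\ge12\ell$, proves the claim. ∎

### 3.2 Recovery with and without overclustering

We first use Lemma 4 to show that $M$ is almost supported on a forest. This is the familiar structure of a vertex of a transportation polytope.

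For one-to-one recovery, a forest is not enough. Small imbalances can accumulate along a long path and leave many classes split between two clusters. The next property constructs an unstable direction in that situation.

**Property 3 (flows on a forest).** *Suppose that a forest has edge capacities $c_e\ge0$ and vertex slacks $\varepsilon_a\ge0$ such that*
$$c_e\le\varepsilon_a+\sum_{e'\ni a,\ e'\ne e}c_{e'}\qquad\text{whenever }a\in e.$$
*Then there are real numbers $f_e$ with $c_e/3\le|f_e|\le c_e$ and $\big|\sum_{e\ni a}f_e\big|\le\varepsilon_a$ at every vertex $a$.*

*Proof.* Root each nontrivial tree at a leaf and set $f_e=c_e$ on the root edge. The requirement at the root holds by hypothesis.

Proceed away from the root. Suppose that the parent edge $e$ of a vertex $a$ has been assigned. By symmetry assume $f_e\le0$. If $a$ has no child, then $|f_e|\le c_e\le\varepsilon_a$.

Otherwise let the child edges have capacities $c_1\ge\dots\ge c_n$, and put $S=c_2+\dots+c_n$. The admissible sums $f_1+\dots+f_n$ with $f_1\ge0$ fill the interval $I=[c_1/3-S,\ c_1+S]$. Indeed, $f_1$ ranges over an interval of length $2c_1/3$, which covers the gap of length $2c_i/3$ in the range of each later term.

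The hypothesis at $a$ gives
$$c_1/3-S-\varepsilon_a\le c_e/3\le|f_e|\le c_e\le c_1+S+\varepsilon_a.$$
So $|f_e|$ is within $\varepsilon_a$ of $I$, and the child edges can be assigned. ∎

**Theorem 3 (recovery under a spectral gap).** *Assume (16), and let $\sigma$ be stable.*

**(a)** *For arbitrary class masses,*
$$\operatorname{err}(\sigma,y)\lesssim\lambda\kappa+m/K.$$
*Declare two independent points to be in the same class when their predictions have $L_1$ distance less than one. This rule also errs with probability $\lesssim\lambda\kappa+m/K$.*

**(b)** *Suppose that $m=K$ and all $w_j=1/K$. Then there is a permutation $\pi$ with*
$$\mathbb P\Big(\arg\max_k\sigma_X^k\ne\pi(y_X)\Big)\ \lesssim\ \frac{\ell^2}\lambda+\lambda^2\kappa.\tag{18}$$
*If the right side of (18) is at most $c/K$, for a small absolute constant $c>0$, then the left side is $\lesssim\kappa$.*

*Proof.* View the entries of $M$ as the edges of a bipartite graph between classes and clusters. Consider the polytope of matrices $W$ with $|W_{jk}|\le M_{jk}$ and zero row and column sums, and take one of its extreme points.

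The edges with $|W_{jk}|<M_{jk}$ form a forest $\mathcal T$. Otherwise we could perturb $W$ in both directions by alternating signs around a cycle. Outside $\mathcal T$ we have $W_{jk}^2/M_{jk}=M_{jk}$. Hence Lemma 4 gives
$$\sum_{e\notin\mathcal T}M_e\lesssim\lambda\kappa.\tag{19}$$

**Part (a).** If $n\ge1$ clusters have degree at least two in $\mathcal T$, then $2n\le n+m-1$. So there are fewer than $m$ such clusters, and their total mass is at most $2m/K$. Map each remaining cluster to its neighbor in $\mathcal T$, if it has one. By (19), this proves the bound on the error.

Suppose that two points of one class have predictions at distance at least one. Then one of them has $\|\sigma-\tau\|_1\ge1/2$. This event has probability at most $32V\lesssim\kappa$.

Next, let $o_x$ be the mass that $\sigma_x$ puts on clusters sent to a wrong class by an optimal map. For points in different classes, $\sum_k\min\{\sigma_{x_1}^k,\sigma_{x_2}^k\}\le o_{x_1}+o_{x_2}$. A distance below one therefore forces $o_{x_1}+o_{x_2}>1/2$. By Markov's inequality, this event has probability at most $4\operatorname{err}(\sigma,y)$.

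**Part (b).** Put $P=KM$. Its row sums equal one, and its column sums are within $4\ell/\lambda$ of one. For edges of $\mathcal T$ and all $2K$ vertices, define
$$c_e:=\min\{P_e,1-P_e\},\qquad\varepsilon_a:=\Big|1-\sum_{e\in\mathcal T,\ e\ni a}P_e\Big|.$$
The number $c_e$ is the distance from $P_e$ to the integers. The triangle inequality modulo one therefore verifies the hypothesis of Property 3.

Let $t_a\le4/3$ be the total weight in $P$ of the edges at $a$ outside $\mathcal T$. Then $\varepsilon_a\le4\ell/\lambda+t_a$, and (19) gives
$$\frac1K\sum_a\varepsilon_a^2\lesssim\frac{\ell^2}{\lambda^2}+\lambda\kappa.$$
Take $f$ from Property 3, extend it by zero outside $\mathcal T$, and apply Lemma 4 to $W=f/K$:
$$\frac1K\sum_{e\in\mathcal T}\frac{f_e^2}{P_e}\lesssim\frac{\ell^2}\lambda+\lambda^2\kappa.$$
If $e\in\mathcal T$ and $P_e\le2/3$, then $c_e\ge P_e/2$, so $f_e^2/P_e\ge P_e/36$. Together with (19), this yields
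$$\sum_{e:\,P_e\le2/3}M_e\ \lesssim\ \frac{\ell^2}\lambda+\lambda^2\kappa.\tag{20}$$

All row and column sums of $P$ are at most $4/3$. The entries above $2/3$ therefore form a matching, which we extend to a permutation $\pi$. A misclassified point has $\sigma_x^{\pi(y_x)}\le1/2$. Markov's inequality and (20) prove (18).

Finally, suppose that the left side of (20) is below $1/K$. Then every row of $P$ has an entry above $2/3$. Each misclassified point thus satisfies
$$\|\sqrt{\sigma_x}-\sqrt{\tau_x}\|^2\ge\big(\sqrt{2/3}-\sqrt{1/2}\big)^2>0.01.$$
The mass of such points is at most $100V\lesssim\kappa$. ∎

### 3.3 Discussion: entropy clustering vs spectral clustering

Let $\Upsilon=g_{m+1}/\rho\ge8$ be finite, and choose $\gamma=1/\Upsilon$ and $\beta=16\ell/g_{m+1}$. Then $\ell\lesssim\ln(K\Upsilon)$ and $\kappa\lesssim\ell/\Upsilon$. Theorem 3 gives the following errors at every local minimum.

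| Setting | Fairness weight | Error |
|---|---|---|
| Arbitrary class masses | $\lambda=12\ell$ | $O(\ell^2/\Upsilon+m/K)$ |
| $K$ balanced classes | $\lambda=12\ell\,\Upsilon^{1/3}$ | $O(\ell^3/\Upsilon^{1/3})$ |
| $K$ balanced classes, $\Upsilon\ge c_2K^3\ell^5$ | $\lambda=c_1K\ell^2$ | $O(\ell/\Upsilon)$ |

Here $c_1$ and $c_2$ are suitably large absolute constants.

The second row shows that a gap ratio polylogarithmic in $K$ is enough for one-to-one recovery with small error. The third row, and the first with $K\ge m\Upsilon$, match the rate $O(1/\Upsilon)$ of [11] up to logarithms. That result uses eigenvectors followed by a K-means solver with a global approximation guarantee. Here any local minimum of a single loss suffices.

## 4 Finding a stable solution

The loss $L$ need not have a bounded Hessian in the logits. We therefore descend on
$$\Phi:=\ln(L+\Lambda),\qquad\Lambda:=1+\lambda+\beta.$$
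A gradient step for $\Phi$ is a gradient step for $L$ whose length is divided by $L+\Lambda$.

**Property 4 (smoothness).** *The first three derivatives of $\Phi$ in the logits have Euclidean operator norms at most an absolute constant $c_0$.*

*Proof.* Consider the line $z+th$ with $\|h\|_\infty\le1$. The first three derivatives of each $\ln\sigma_x^k$ are $O(1)$. So those of $\sigma_x^k$ are $O(\sigma_x^k)$, those of $\bar\sigma^k$ are $O(\bar\sigma^k)$, and those of $\ln\bar\sigma^k$ are $O(1)$.

The derivatives of an entropy in (1) are therefore $O(1+H)$. The derivatives of a divergence $KL(p\|q)$ in (1) are $O(1+KL(p\|q))$, since $\sum_kp^k|\ln(p^k/q^k)|\le KL(p\|q)+2$.

All terms of $L$ are nonnegative, so its first three derivatives are $O(L+\Lambda)$. The chain rule and polarization finish the proof. ∎

**Theorem 4 (convergence).**

**(a)** *Gradient descent on $\Phi$ with a fixed positive step below $1/c_0$ converges to a stable solution from Lebesgue-almost every initialization.*

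**(b)** *Starting from uniform predictions, gradient steps and negative-curvature steps reach a stable solution in a number of iterations polynomial in $K$, $\lambda$, $\beta$, $1/\gamma$ and $1/\min_x\mu(x)$.*

*Proof.* (a) The loss does not increase along the iterates, so the smoothing term bounds all differences $z_x^k-z_x^i$. The sums $\sum_kz_x^k$ are conserved. Hence the iterates are bounded.

We use two published facts about gradient descent with step below $1/c_0$ on a function whose Hessian norm is at most $c_0$. If the function is real analytic, bounded iterates converge to a single stationary point [21]. The initializations that converge to a point with a negative Hessian eigenvalue form a null set [22].

The function $\Phi$ is analytic. For almost every initialization, the limit therefore has $\nabla L=0$ and $\nabla^2L\succeq0$.

(b) Start at $z=0$, where $L=\ln K$. Put $\epsilon=\xi\min_x\mu(x)/(\ln K+\Lambda)$.

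If $\|\nabla\Phi\|>\epsilon$, take a gradient step with step size $1/c_0$. This decreases $\Phi$ by at least $\epsilon^2/(2c_0)$. Otherwise, if $\nabla^2\Phi$ has an eigenvalue below $-\epsilon$, move a distance $\epsilon/c_0$ along its eigenvector. Choose the sign so that the first-order change is nonpositive. By Taylor's theorem, $\Phi$ decreases by at least $\epsilon^3/(3c_0^2)$.

The total decrease is at most $\ln(1+\ln K)$, so the process stops after $O(\epsilon^{-3}\ln K)$ steps. At that point $L\le\ln K$. The identities
$$\nabla L=(L+\Lambda)\nabla\Phi,\qquad\nabla^2L=(L+\Lambda)\big(\nabla^2\Phi+\nabla\Phi\nabla\Phi^\top\big)$$
now give both conditions of Definition 1. ∎

## 5 Conclusions

We proved recovery guarantees for all local minima of entropy clustering with self-augmentation and label smoothing. On an arbitrary graph, each local minimum is a soft expander decomposition. With enough clusters, it respects every labeling that the augmentations preserve sufficiently well. Under a spectral gap, the error is within logarithmic factors of the rate known for spectral clustering, and balanced classes need no extra clusters. Descent methods find these solutions without pre-training or seeding.

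The analysis has three limits. It requires a model whose logits can vary freely on the data. It uses label smoothing in place of weight decay. It imposes fairness on the predictions, so it does not cover the self-labeling surrogate of [2], which imposes fairness on pseudo-labels. We also do not know whether the exponents in Theorem 2 are optimal.
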